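# Learning Rates in Cournot Networks with Nonlinear Demand

Claude

*Autonomous unpublished manuscript*

**Abstract**

Firms in a network of Cournot markets learn about demand by averaging linear approximations to it. Kreuzmair (2024) found that, with linear demand, identical quadratic costs and no binding constraints, expected individual quantities converge at rate $t^{-1/2}$ and expected aggregates converge faster. I extend the analysis to nonlinear demand, heterogeneous convex costs, corner solutions and realized quantities. Under an explicit curvature bound, learning converges almost surely from every prior on every network. Suppose also that the steady state is regular and that quantities are strategic substitutes there. Then the $t^{-1/2}$ term in expected quantities is confined to the cycles of the trade network. Expected aggregates converge with every exponent below $\min\{(1+\gamma)/2,1\}$, where $\gamma>0$ is the spectral gap of an explicit random walk. With nondegenerate shocks, realized aggregates have errors of order $t^{-1/2}$. When firms observe the true local slope, realized individual quantities have errors of the larger order $\sqrt{\log t/t}$ exactly when some cycle crosses a market with curved demand through two firms with unequal sales.

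**Keywords:** Cournot competition, least squares learning, nonlinear demand, networks, convergence rates

## 1 Introduction

A price tells a seller how much was supplied in total, but not who supplied it. One may therefore expect markets to find the right totals before they find the right allocation. Kreuzmair (2024) makes this precise for firms that sell in several markets and estimate demand intercepts by least squares. Theorem 1 of that paper states that individual quantities converge at rate $t^{-1/2}$ if every firm and every market has at least two links. Theorem 2 states that market and firm totals converge faster.

Both results concern the mean dynamics of a linear economy in which constraints never bind. On general networks the aggregate rate is only computed numerically, and nonlinear demand is left as an open direction. The question of this paper is whether the ranking of totals and allocations survives nonlinear demand and shocks, and by what margin. I use a learning rule that reduces to Kreuzmair's when demand is linear, and obtain three results.

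First, the stochastic process converges from every prior, with corners allowed, under a curvature bound that places no restriction on the network (Theorem 1). For concave demand and correctly observed slopes, the limit is the Cournot-Nash equilibrium.

Second, suppose in addition that the steady state is regular and has strategic substitutes. Then expected quantities have an expansion whose $t^{-1/2}$ term lives on cycles (Theorem 2). The reason is that, to first order, errors in market and firm totals evolve like the distribution of a random walk on the network. Its spectral gap measures the advantage of aggregates. Without shocks, the exponent $1/2$ is attained on every cycle link for an open set of priors, and so is the aggregate exponent when it is below one. This also corrects the earlier link-by-link claim: a link on no cycle is learned faster than $t^{-1/2}$, even if all degrees are at least two.

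Third, under the same assumptions and with nondegenerate shocks, I find the limit laws of realized errors (Theorem 3). With linear demand, individual and aggregate errors both have order $t^{-1/2}$, so the ranking holds only for means. Curvature can restore it. I give a necessary and sufficient condition for individual errors to be larger by a factor $\sqrt{\log t}$.

The assumption that firms know the local slope of demand comes from Tuinstra (2004) and Bischi et al. (2007). With linear demand the rule is a form of fictitious play, which Thorlund-Petersen (1990) studies in a single market. The static network game is analyzed by Abolhassani et al. (2014) and Bimpikis et al. (2019).

Ghosh (2026) proves convergence of continuous-time best responses in multi-market Cournot games with a class of power price functions. Those dynamics are deterministic and require firms to compute true best responses. Chu et al. (2026) obtain rates for least squares learners who ignore their rivals in linear-quadratic games, with an application to one Cournot market. Rabani and Schulman (2016) relate the speed of price adjustment in exchange economies to a Laplacian spectral gap.

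Two of my tools are borrowed. The Lyapunov function adapts the follow-the-leader analysis of Hazan et al. (2007). The normalization $\sqrt{t/\log t}$ is known for stochastic algorithms with a critical eigenvalue $1/2$ (Duflo, 1997; Zhang, 2016), and my expansion uses the standard method of that literature. Those limit theorems take convergence and the spectrum as given. The work here is to prove convergence, to find the spectrum when the linearization is not symmetric, and to decide when the critical covariance vanishes.

Section 2 sets up the model and Section 3 states the main results. Section 4 treats three special networks, Section 5 gives comparative statics for the linear economy, and Section 6 concludes. The longer proofs are in the Appendix.

## 2 Model

Finitely many markets $m$ and firms $j$ are joined by a set $E$ of links $e=(m,j)$. Write $q_e$ for sales on a link, $Q_m=\sum_jq_{mj}$ for a market total and $Q^j=\sum_mq_{mj}$ for a firm total. The feasible set is
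$$K=\{q\ge0:\ Q^j\le K_j\text{ for all }j\},$$
with finite capacities $K_j>0$. All functions below are defined on the corresponding compact ranges.

Firm $j$ has a convex $C^3$ cost function $C_j(Q^j)$. Prices are
$$p_{m,t}=P_m(Q_{m,t})+\varepsilon_{m,t},$$
where $P_m$ is $C^2$ and $P_m'<0$. The vectors $\varepsilon_t$ are i.i.d. and bounded, with mean zero and covariance $\Omega$.

In each linked market, a firm observes the price and a slope signal $s_{m,t}=s_m(Q_{m,t})$, where $s_m$ is positive and $C^2$. There are two leading cases.

- **Tangent learning:** $s_m=-P_m'$, the true local slope.
- **Fixed slopes:** $s_m$ is a constant, which need not be correct.

The firm perceives inverse demand on link $e$ as $a_e-b_eq_e$. Each observation yields a line with slope $-s_{m,t}$ through $(q_{e,t},p_{m,t})$, and the firm averages these lines:
$$
\begin{aligned}
a_{e,t}&=a_{e,t-1}+\tfrac1t\,(p_{m,t}+s_{m,t}q_{e,t}-a_{e,t-1}),\\
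b_{e,t}&=b_{e,t-1}+\tfrac1t\,(s_{m,t}-b_{e,t-1}).
\end{aligned}\tag{1}
$$
The prior $(a_0,b_0)$ is arbitrary, subject to $b_0>0$.

The **linear economy** of Kreuzmair (2024) is the case $P_m=\alpha-\beta Q/2$, $s_m=b_{e,0}=\beta/2$ and $C_j=(Q^j)^2/2$. That model has no capacities, but large capacities never bind in it. Indeed, $q_{e,t}\le\max\{a_{e,t-1},0\}/\beta$, so by induction $a_{e,t}\le\max\{a_{e,0},2\bar p,0\}$ for any upper bound $\bar p$ on prices. I omit the floor of zero on prices, which the analysis in that paper assumes is never reached.

## 3 General Network

### Firm decisions

Firms maximize perceived profit. Their problems are separate, so $q_{t+1}$ is the unique maximizer on $K$ of
$$\Phi_t(q)=\sum_e(a_{e,t}q_e-b_{e,t}q_e^2)-\sum_jC_j(Q^j).\tag{2}$$

A **steady state** is a profile $q^*$ that is chosen under the beliefs it generates, namely $b_e^*=s_m^*:=s_m(Q_m^*)$ and $a_e^*=P_m(Q_m^*)+s_m^*q_e^*$. One exists by Brouwer's theorem. Equivalently,
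$$\sum_eg_e^*\,(q_e-q_e^*)\le0\quad\text{for all }q\in K,\qquad g_e^*=P_m(Q_m^*)-s_m^*q_e^*-C_j'(Q^{j*}).\tag{3}$$
Under tangent learning these are the first-order conditions of the Cournot game. If demand is concave, steady states and Cournot-Nash equilibria therefore coincide.

### Dynamics of firm beliefs

**Definition 3.1 (Curvature bound).** A steady state satisfies **(G)** if for each market $m$ there is a number $\bar q_m$ such that $k_m:=\min(-P_m'+\bar q_ms_m')>0$ and
$$\theta_m:=\frac{(\max|s_m'|)^2\sum_{j:(m,j)\in E}(q_{mj}^*-\bar q_m)^2}{4k_m\min s_m}<1.$$

With fixed slopes, (G) always holds. Under tangent learning, taking $\bar q_m=0$ gives the sufficient condition
$$\max|P_m''|\,\Big(\sum_jq_{mj}^{*2}\Big)^{1/2}<2\min|P_m'|.\tag{4}$$
A market with concave demand and equal sales on all its links meets the condition whatever its curvature: take $\bar q_m$ to be the common sales.

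**Theorem 1 (Global Learning).** *If a steady state $q^*$ satisfies (G), it is the only steady state, and $q_t\to q^*$ almost surely from every prior. Moreover, there is $\nu>0$ such that $q_t-q^*=O(t^{-\nu})$ in $L^n$ for every finite $n$.*

*Proof.* See Appendix A.1. □

### Linearization and analysis

The **trade network** consists of the links $E^*=\{e:q_e^*>0\}$, assumed nonempty, and their endpoints. Vectors on $E^*$ are extended by zero to $E$.

**Definition 3.2 (Regularity).** A steady state is **regular** if capacities are slack, $g_e^*<0$ for all $e\notin E^*$, and $c_j:=C_j''(Q^{j*})>0$ for every producing firm.

**Definition 3.3 (Strategic substitutes).** A steady state satisfies **(S)** if
$$\sigma_e:=-P_m'(Q_m^*)+q_e^*s_m'(Q_m^*)>0\quad\text{for all }e\in E^*.$$

Condition (S) always holds with fixed slopes. Under tangent learning it is the familiar condition $P_m'+q_e^*P_m''<0$ (Hahn, 1962), which holds for every concave demand.

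Let $N$ and $F$ map quantities on $E^*$ to market totals and firm totals, and put
$$\partial=\begin{pmatrix}N\\-F\end{pmatrix},\qquad Z=\ker\partial .$$
Thus $\partial$ is the oriented incidence matrix of the trade network and $Z$ is its cycle space. It is spanned by vectors that alternate between $+1$ and $-1$ around a cycle. A **bridge** is a link on no cycle. A link $e$ is a bridge exactly when $z_e=0$ for all $z\in Z$.

Let $B$, $\mathbf c$ and $\boldsymbol\sigma$ be the diagonal matrices with entries $b_e^*$, $c_j$ and $\sigma_e$. Define
$$H=2B+F^\top\mathbf cF,\qquad S=F^\top\mathbf cF+2\boldsymbol\sigma N^\top N,$$
$$A=\tfrac12(I+H^{-1}S),\qquad R=H^{-1}N^\top.$$
Appendix A.3 shows that the linearized learning process is
$$\ell_{t+1}=\Big(I-\frac At\Big)\ell_t+\frac1tR\,\varepsilon_t.\tag{5}$$
Here shocks are restricted to the markets of the trade network, and I set $\ell_1=0$.

When $\sigma_e$ varies within a market, $S$ is not symmetric. The spectrum of $A$ can still be located by means of a random walk. For $(m,j)\in E^*$ put
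$$\rho_{mj}=\frac{\sigma_{mj}}{s_m^*},\qquad \eta_j=\Big(1+\sum_{m:(m,j)\in E^*}\frac{c_j}{2s_m^*}\Big)^{-1},\qquad \eta_{mj}=\frac{c_j\eta_j}{2s_m^*},$$
and set $\rho_{mj}=\eta_{mj}=0$ off $E^*$. Note that $\eta_j+\sum_m\eta_{mj}=1$. Consider the continuous-time walk on the nodes of the trade network with jump rates
$$j\to m:\ \eta_{mj},\qquad m\to j:\ \rho_{mj}\eta_j,\qquad m\to m':\ \sum_j\rho_{mj}\eta_{m'j}.\tag{6}$$
Let $\mathcal G$ be its generator, written so that columns sum to zero. Let $\gamma$ be the smallest real part of a nonzero eigenvalue of $-\mathcal G$, and put
$$\lambda=\frac{1+\gamma}2 .$$

**Proposition 3.1.** *At a regular steady state satisfying (S), we have $\partial H^{-1}S=-\mathcal G\partial$ and $\gamma>0$. The generalized eigenspace of $A$ for $1/2$ is $Z$, and $A=\frac12I$ on it. The smallest real part of the other eigenvalues is $\lambda$.*

*Proof.* See Appendix A.2. □

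For the linear economy, the identification of the slow eigenspace is due to Kreuzmair (2024, Proposition 3.2). Let $\Pi$ be the spectral projection of $A$ onto $Z$.

**Theorem 2 (Individual Learning).** *Let $q^*$ be regular and satisfy (S).*

*(a) Suppose (G) holds. For every prior there is $\bar\xi\in Z$ such that, for every $\delta>0$,*
$$\mathbb E q_t-q^*=t^{-1/2}\,\bar\xi+O\big(t^{-\min\{\lambda,1\}+\delta}\big).\tag{7}$$
*In particular, the errors in expected market totals, firm totals, prices and bridge quantities are $O(t^{-\min\{\lambda,1\}+\delta})$.*

*(b) Suppose there are no shocks. Even without (G), expansion (7) holds for all priors near $(a^*,b^*)$. For each link $e$ on a cycle, $\bar\xi_e\neq0$ for a nonempty open set of priors. If $\lambda<1$, then for a nonempty open set of priors $\liminf_t t^\lambda|\partial(q_t-q^*)|>0$.*

*Proof.* See Appendix A.4. □

The next result concerns realized quantities. Let $\mathcal C$ be the event $\{q_t\to q^*\}$. Under (G) it has probability one. At any regular steady state satisfying (S), its probability tends to one as the prior approaches $(a^*,b^*)$ and the shocks are scaled down (Appendix A.3).

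**Theorem 3 (Informational Efficiency).** *Let $q^*$ be regular and satisfy (S), let $\Omega$ be positive definite, and let $\Pr(\mathcal C)>0$. Conditionally on $\mathcal C$, the following hold.*

*(a) The vector $\sqrt t\,\partial(q_t-q^*)$ converges in distribution to a centered normal vector. Every market total and firm total in the trade network has positive limiting variance.*

*(b) With $\Gamma=\Pi R\,\Omega R^\top\Pi^\top$, whose range lies in $Z$,*
$$\sqrt{t/\log t}\;(q_t-q^*)\ \Rightarrow\ \mathcal N(0,\Gamma).$$

*(c) $\Gamma\ne0$ if and only if some cycle of the trade network contains links $(m,j)$ and $(m,k)$ with*
$$s_m'(Q_m^*)\,(q_{mj}^*-q_{mk}^*)\neq0.\tag{8}$$
*If $\Gamma=0$, then $\sqrt t\,(q_t-q^*)$ is tight.*

*Proof.* See Appendix A.5. □

Under tangent learning, (8) says that demand is curved in market $m$ and that the two firms sell different amounts there. A price shock moves the beliefs of both firms by the same amount. With curvature, however, the resulting change in total supply moves their marginal revenues by different amounts, and this shifts sales around the cycle. Such shifts leave every price and every marginal cost unchanged. They decay at the critical rate $t^{-1/2}$, so their variances accumulate logarithmically.

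## 4 Networks with a special structure

### 4.1 Single Cournot market

Condition (S) cannot be dropped from Proposition 3.1. Consider tangent learning with two firms and any demand that has $P'(Q)+QP''(Q)>0$ at some $Q>0$. Choose $q_1^*<Q$ so close to $Q$ that $\sigma_1<0$, and let $q_2^*=Q-q_1^*$. Choose quadratic costs, with linear terms, for which $q^*$ satisfies (3). The curvatures $c_1,c_2>0$ remain free, and
$$\det S=c_1c_2+2\sigma_1c_2+2\sigma_2c_1$$
is negative for small $c_1$.

Hence $H^{-1}S$ has a negative eigenvalue $\mu$, and $A$ has an eigenvalue below $1/2$. Its eigenvector $x$ changes total output, since $x_1+x_2=0$ would give $c_jx_j=\mu(2s^*+c_j)x_j$ and thus $\mu>0$. In the linearized process the price then has a component that decays more slowly than $t^{-1/2}$, or does not decay at all.

### 4.2 Complete network

The logarithm appears already with two firms and two markets. Take tangent learning, capacities equal to 5, and
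$$P_m(Q)=\tfrac{25}2-Q-\tfrac16Q^2,\qquad C_1(Q)=\tfrac12Q^2,\qquad C_2(Q)=\tfrac32Q^2.$$
The equilibrium has $q_{m1}^*=2$ and $q_{m2}^*=1$ in both markets. It is regular and satisfies (S) and (8). Condition (4) reads $\sqrt5/3<2$.

Thus, from every prior and for any positive definite $\Omega$, each of the four quantities has error of order $\sqrt{\log t/t}$, while each total has error of order $t^{-1/2}$. The statement is asymptotic, and the constant can be small.

### 4.3 Networks with a bridge

With fixed slopes the cycle component can be computed exactly. Put
$$h_t=\prod_{i=1}^{t-1}\Big(1-\frac1{2i}\Big)=(\pi t)^{-1/2}\big(1+O(1/t)\big).$$

**Proposition 4.1.** *Let slopes be fixed, with $b_{e,0}=s_m$, and let $q^*$ be regular. On every path along which all links of $E^*$ carry positive quantities at all dates,*
$$\Pi(q_t-q^*)=h_t\,\Pi(q_1-q^*).$$

*Proof.* On $E^*$, the term $a_{e,t-1}-2s_mq_{e,t}$ depends only on the firm, by the first-order conditions. The price depends only on the market. For $z\in Z$ we therefore have $z^\top a_{t-1}=2z^\top Bq_t$, and (1) gives
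$$z^\top Bq_{t+1}=\Big(1-\frac1{2t}\Big)z^\top Bq_t.$$
Also $z^\top Bq^*=0$ by (3). Here $S$ is symmetric, so $\Pi$ is the $H$-orthogonal projection onto $Z$. Since $Hz=2Bz$ for $z\in Z$, the claim follows. □

Under the no-corner assumption of Kreuzmair (2024), we thus have $\bar\xi=\pi^{-1/2}\Pi(q_1-q^*)$ for any decreasing demand and any bounded shocks. For $q_1$ outside a hyperplane, the expected quantity on a link converges at exactly the rate $t^{-1/2}$ if and only if the link lies on a cycle.

This criterion differs from having all degrees at least two. Take two complete networks, each with two firms and two markets, and join them by one link. In the linear economy with large $\beta$, all nine links are used, because the equilibrium is close to the zero-cost one. All degrees are at least two, yet the joining link is a bridge and is learned faster by Theorem 2(a). Read as a statement about every link, Theorem 1 of Kreuzmair (2024) requires a network without bridges.

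## 5 Comparative statics for the linear economy

In the linear economy, $\gamma$ depends only on $\beta$ and the trade network. Let $\mathsf a$ be the algebraic connectivity of that network, the second-smallest eigenvalue of its Laplacian $L=\partial\partial^\top$ (Fiedler, 1973).

**Proposition 5.1.** *In the linear economy, let the trade network be connected, with $J\ge2$ firms.*

*(a) We have $\gamma<1$, and $\gamma$ lies between $\mathsf a$ and $\mathsf a/(\mathsf a+\beta)$.*

*(b) Adding a link between existing nodes of the trade network cannot lower $\gamma$. For a given trade network, $\gamma$ is strictly decreasing in $\beta$.*

*(c) Unless the trade network is complete, $A$ has an eigenvalue below one with an eigenvector that changes a market total.*

*Proof.* See Appendix A.6. □

For fixed $\beta$, the advantage of aggregates therefore vanishes along a sequence of connected networks exactly when algebraic connectivity does. On a circle with $n$ firms, $\mathsf a=2-2\cos(\pi/n)$, so $\gamma$ has order $n^{-2}$.

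In the complete network, all modes that change a market total have eigenvalues above one (Kreuzmair, 2024, Proposition 4.2). Part (c) shows that no other connected network with two or more firms has this property. This accounts for the jump at the complete network in that paper's numerical results.

## 6 Conclusion

At a regular steady state with strategic substitutes, errors in totals spread through the network like a random walk and cancel. Errors that circulate around cycles leave totals unchanged and fade only at rate $t^{-1/2}$. Under the curvature bound, this determines the behavior of expected and realized quantities from every prior.

Two questions remain open. I have not shown global convergence under strategic substitutes alone, so without the curvature bound the results are local or conditional on convergence. Also, the lower bounds for expected errors are proved only without shocks or in the setting of Proposition 4.1.

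## A Appendix

Write $x_t=q_t-q^*$ and $X_{m,t}=Q_{m,t}-Q_m^*$. The symbol $\kappa$ denotes a deterministic constant that may change from line to line, and $\|\cdot\|_n$ is the $L^n$ norm.

I use the following consequence of the Azuma–Hoeffding inequality. If $\zeta_k$ are martingale differences with $|\zeta_k|\le d_k$ for constants $d_k$, then
$$\Big\|\sum_k\zeta_k\Big\|_n\le\kappa_n\Big(\sum_kd_k^2\Big)^{1/2}.$$
By Borel–Cantelli, a sequence that is $O(t^{-\nu})$ in every $L^n$ is almost surely $O(t^{-\nu'})$ for each $\nu'<\nu$.

### A.1 Proof of Theorem 1

By (1), $\Phi_t=(1-1/t)\Phi_{t-1}+\phi_t/t$, where
$$\phi_t(q)=\sum_e\big[(p_{m,t}+s_{m,t}q_{e,t})q_e-s_{m,t}q_e^2\big]-\sum_jC_j(Q^j).$$
The functions $\phi_t$ are uniformly Lipschitz on $K$. For $t\ge1$ we have $b_{e,t}\ge\underline s_m:=\min s_m$. Strong concavity then gives
$$\Phi_t(q_{t+1})-\Phi_t(q)\ge\sum_e\underline s_m(q_{e,t+1}-q_e)^2\qquad(q\in K).\tag{9}$$
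Define $V_t=\Phi_t(q_{t+1})-\Phi_t(q^*)$, so that $V_t\ge\sum_e\underline s_mx_{e,t+1}^2$.

Since $q_t$ maximizes $\Phi_{t-1}$,
$$\Phi_t(q_{t+1})-\Phi_t(q_t)\le\tfrac1t\big[\phi_t(q_{t+1})-\phi_t(q_t)\big]\le\tfrac\kappa t\,|q_{t+1}-q_t|.$$
Together with (9), this gives $|q_{t+1}-q_t|\le\kappa/t$, and so the left side is at most $\kappa/t^2$. Hence
$$V_t\le\Big(1-\frac1t\Big)V_{t-1}+\frac1t\big[\phi_t(q_t)-\phi_t(q^*)\big]+\frac\kappa{t^2}.\tag{10}$$

Direct substitution shows that
$$\phi_t(q_t)-\phi_t(q^*)=\sum_e(p_{m,t}-s_{m,t}q_e^*)\,x_{e,t}-\sum_j\big[C_j(Q_t^j)-C_j(Q^{j*})\big].$$
By convexity of costs and (3), this is at most $\zeta_t+\sum_mD_m$. Here $\zeta_t=\sum_m\varepsilon_{m,t}X_{m,t}$ is a bounded martingale difference, and
$$D_m=\big[P_m(Q_{m,t})-P_m(Q_m^*)\big]X_{m,t}-(s_{m,t}-s_m^*)\sum_jq_{mj}^*x_{mj,t}.$$

Write $q_{mj}^*=\bar q_m+(q_{mj}^*-\bar q_m)$. The derivative of $P_m-\bar q_ms_m$ is at most $-k_m$. By Cauchy–Schwarz,
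$$D_m\le-k_mX_{m,t}^2+\max|s_m'|\,|X_{m,t}|\Big(\sum_j(q_{mj}^*-\bar q_m)^2\Big)^{1/2}\Big(\sum_jx_{mj,t}^2\Big)^{1/2}.$$
Maximizing the right side over $|X_{m,t}|$ gives $D_m\le\theta_m\underline s_m\sum_jx_{mj,t}^2$. Thus $\sum_mD_m\le(\max_m\theta_m)V_{t-1}$ for $t\ge2$.

With $\nu_0=\min\{1-\max_m\theta_m,\,1/4\}$, inequality (10) becomes
$$V_t\le\Big(1-\frac{\nu_0}t\Big)V_{t-1}+\frac{\zeta_t}t+\frac\kappa{t^2}.$$
Iterate, using $\prod_{i=k+1}^t(1-\nu_0/i)\le\kappa(k/t)^{\nu_0}$. The deterministic terms sum to $O(t^{-\nu_0})$, and the squared weights on the $\zeta_k$ sum to $O(t^{-2\nu_0})$. Since $V_t\ge0$, we obtain $\|V_t\|_n=O(t^{-\nu_0})$ for every $n$.

This proves the moment bound with $\nu=\nu_0/2$, and hence almost sure convergence. A second steady state would be a constant path of the process without shocks, contradicting convergence. □

### A.2 Proof of Proposition 3.1

Let $y=\partial x$ and $w=H^{-1}Sx$. Row $(m,j)$ of $Hw=Sx$ reads
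$$w_{mj}=\rho_{mj}y_m-\frac{c_j}{2s_m^*}\big(y_j+(Fw)_j\big).$$
Summing over the markets of firm $j$ gives $y_j+(Fw)_j=\eta_j(y_j+\sum_m\rho_{mj}y_m)$. Hence
$$w_{mj}=\rho_{mj}y_m-\eta_{mj}\Big(y_j+\sum_{m'}\rho_{m'j}y_{m'}\Big).$$
It follows that
$$
\begin{aligned}
-(\partial w)_j&=\sum_m\rho_{mj}\eta_j\,y_m-(1-\eta_j)\,y_j,\\
-(\partial w)_m&=\sum_j\eta_{mj}y_j+\sum_{m'\ne m}\sum_j\rho_{m'j}\eta_{mj}\,y_{m'}-\sum_j\rho_{mj}(1-\eta_{mj})\,y_m .
\end{aligned}
$$
These are the forward equations for the rates (6), so $\partial H^{-1}S=-\mathcal G\partial$.

By (S) and regularity, the rates are nonnegative, and they are positive in both directions along each link. The walk is therefore irreducible on each component. By Perron–Frobenius, zero is an algebraically simple eigenvalue on each component, and the other eigenvalues of $-\mathcal G$ have positive real part.

The range of $\partial$ consists of the vectors that sum to zero on each component. On this range, $-\mathcal G$ has precisely its nonzero eigenvalues. Finally, $H^{-1}S$ vanishes on $Z$, and the map it induces on $\mathbb R^{E^*}/Z$ is conjugate through $\partial$ to this restriction of $-\mathcal G$. All claims follow from $A=\frac12(I+H^{-1}S)$. □

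### A.3 A stochastic expansion

**Lemma A.1.** *Let $q^*$ be regular and satisfy (S). There is a random vector $\xi\in Z$ such that, almost surely on $\mathcal C$ and for every $\delta>0$,*
$$x_t=t^{-1/2}\xi+\ell_t+O\big(t^{-\min\{\lambda,1\}+\delta}\big).\tag{11}$$
*Under (G), $\xi$ has all moments and (11) also holds in every $L^n$.*

*Proof.* **Step 1: linearization.** Let $\Delta_t$ be the distance of $(a_{t-1},b_{t-1})$ from $(a^*,b^*)$. Let $\Phi^*$ be (2) evaluated at the steady-state beliefs. By strong concavity of $\Phi^*$ and optimality of $q_t$,
$$\min_m\underline s_m\,|x_t|^2\le(\Phi_{t-1}-\Phi^*)(q_t)-(\Phi_{t-1}-\Phi^*)(q^*)\le\kappa\Delta_t|x_t|.$$
So $|x_t|\le\kappa\Delta_t$. By regularity, there is $\delta_0>0$ such that, whenever $\Delta_t\le\delta_0$, capacities are slack and exactly the links in $E^*$ are used.

Define $u_t\in\mathbb R^{E^*}$ by
$$(Hu_t)_e=(a_{e,t-1}-a_e^*)-2q_e^*(b_{e,t-1}-b_e^*).$$
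If $\Delta_t\le\delta_0$, subtracting the first-order conditions at $q^*$ from those at $q_t$ gives
$$(Hu_t)_e=2b_{e,t-1}x_{e,t}+C_j'(Q_t^j)-C_j'(Q^{j*})=(Hx_t)_e+O(\Delta_t^2).$$
By (1), we have $H(u_{t+1}-u_t)=\frac1t[N^\top\varepsilon_t+\varphi(q_t)-Hu_t]$, where
$$\varphi_e(q)=P_m(Q_m)+s_m(Q_m)q_e-a_e^*-2q_e^*\big(s_m(Q_m)-s_m^*\big).$$
For $\Delta_t\le\delta_0$, Taylor's theorem gives $\varphi(q_t)=(B-\boldsymbol\sigma N^\top N)x_t+O(\Delta_t^2)$. Also $H-(B-\boldsymbol\sigma N^\top N)=HA$. Therefore
$$u_{t+1}=\Big(I-\frac At\Big)u_t+\frac1t(R\varepsilon_t+r_t),\qquad|r_t|+|x_t-u_t|\le\kappa\Delta_t^2,\tag{12}$$
with $r_t=H^{-1}[\varphi(q_t)-(B-\boldsymbol\sigma N^\top N)u_t]$. The bound in (12) also holds for $\Delta_t>\delta_0$, because its left side is always $O(1+\Delta_t)$.

Beliefs are sample averages. With $\bar\varepsilon_t=t^{-1}\sum_{k\le t}\varepsilon_k$, taken over all markets, this gives
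$$\Delta_{t+1}\le\frac\kappa t\sum_{k\le t}|x_k|+\kappa|\bar\varepsilon_t|.\tag{13}$$
The constants in (12) and (13) do not depend on the prior or on the shocks.

**Step 2: solving the recursion.** Put $\Psi_{k,t}=\prod_{i=k}^{t-1}(I-A/i)$. Then
$$u_t=\Psi_{1,t}u_1+\ell_t+\sum_{k<t}\frac1k\Psi_{k+1,t}r_k,\qquad\ell_t=\sum_{k<t}\frac1k\Psi_{k+1,t}R\varepsilon_k.\tag{14}$$
By Proposition 3.1, for every small $\delta>0$,
$$\Psi_{k,t}\Pi=\frac{h_t}{h_k}\Pi,\qquad|\Psi_{k,t}(I-\Pi)|\le\kappa_\delta(k/t)^{\lambda-\delta}.\tag{15}$$
For the second bound, use a Lyapunov norm on the range of $I-\Pi$ in which $|I-A/i|\le1-(\lambda-\delta)/i$ for large $i$. In particular $|\Psi_{k,t}|\le\kappa(k/t)^{1/2}$, and so $\|\ell_t\|_n=O(\sqrt{\log t/t})$ for every $n$.

**Step 3: pathwise bounds.** Fix $\nu\in(0,1/2)$. The random variable $Y=\sup_kk^\nu(|\ell_k|+|\bar\varepsilon_k|)$ is almost surely finite. Put
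$$U_t=\max_{k\le t}k^\nu\Delta_k,\qquad\tilde U_t=\max_{k\le t}k^\nu\Delta_k^2 .$$
By (12) and (14), $|x_k|\le\kappa(\Delta_1+Y+\tilde U_t)k^{-\nu}$ for $k\le t$. Then (13) gives a constant $\kappa_0\ge1$, depending on $\nu$, such that
$$U_{t+1}\le\kappa_0(\Delta_1+Y+\tilde U_t).\tag{16}$$

On $\mathcal C$, we have $\Delta_t\to0$ almost surely by (13). Hence for some random $T$ and all $t$, $\tilde U_t\le\tilde U_T+U_t/(2\kappa_0)$. Since $U_t\le U_{t+1}$, inequality (16) shows that $U_t$ is bounded. Thus $\Delta_t=O(t^{-\nu})$ almost surely on $\mathcal C$, for every $\nu<1/2$.

We also have $\tilde U_t\le U_t^2$. Induction in (16) therefore gives
$$4\kappa_0^2(\Delta_1+Y)\le1\quad\Longrightarrow\quad\Delta_t\le2\kappa_0(\Delta_1+Y)\,t^{-\nu}\ \text{ for all }t.\tag{17}$$
As $Y$ is proportional to the scale of the shocks, this proves the claim about $\Pr(\mathcal C)$ made before Theorem 3.

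**Step 4: moment bounds under (G).** Suppose $\|x_t\|_n=O(t^{-\nu})$ for all $n$ and some $\nu\in(0,1/2)$, as Theorem 1 guarantees. By (13), the same bound holds for $\Delta_t$. By (12), $r_t$ and $x_t-u_t$ are then $O(t^{-2\nu})$ in every $L^n$. By (14), $\|x_t\|_n=O(t^{-\nu'})$ for every $\nu'<\min\{2\nu,1/2\}$. After finitely many repetitions we obtain $\|\Delta_t\|_n=O(t^{-\nu})$ for any given $\nu<1/2$.

**Step 5: the expansion.** In either mode of convergence, $r_t$ and $x_t-u_t$ are now $O(t^{-1+\delta})$ for every $\delta>0$. Define
$$\xi=\pi^{-1/2}\,\Pi\Big(u_1+\sum_{k\ge1}\frac{r_k}{k\,h_{k+1}}\Big),\tag{18}$$
and set $\xi=0$ off $\mathcal C$. The series converges, and its tail from $t$ onward is $O(t^{-1/2+\delta})$. By (14) and (15),
$$\Pi(u_t-\ell_t)=t^{-1/2}\xi+O(t^{-1+\delta}),\qquad(I-\Pi)(u_t-\ell_t)=O\big(t^{-\min\{\lambda,1\}+2\delta}\big).$$
Since $\delta$ is arbitrary, (11) follows. □

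### A.4 Proof of Theorem 2

(a) Take expectations in (11). Since $\mathbb E\ell_t=0$, we get (7) with $\bar\xi=\mathbb E\xi$. Totals and bridge coordinates vanish on $Z$. For prices,
$$\mathbb Ep_{m,t}-P_m(Q_m^*)=P_m'(Q_m^*)\,\mathbb EX_{m,t}+O(\mathbb E|x_t|^2),$$
and the last term is $O(t^{-1+\delta})$.

(b) Without shocks, $\ell_t=0$ and $Y=0$. By (17), every prior near $(a^*,b^*)$ leads to convergence, so Lemma A.1 gives (7). For any fixed $\nu<1/2$ and small $\Delta_1$, (12) and (17) also give
$$|r_k|+|x_k-u_k|\le\kappa\Delta_1^2k^{-2\nu}.$$

Given $v\in\mathbb R^{E^*}$ and a small $\tau>0$, consider the open set of priors within distance $\tau^2$ of $(a^*+\tau Hv,\,b^*)$. On this set, $u_1=\tau v+O(\tau^2)$ and $\Delta_1=O(\tau)$.

If $e$ lies on a cycle, choose $v\in Z$ with $v_e\ne0$, and take $\nu>1/4$. By (18), $\xi_e=\pi^{-1/2}\tau v_e+O(\tau^2)$, which is nonzero for small $\tau$.

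Now let $\lambda<1$ and take $2\nu>\lambda$. Choose an eigenvalue $\lambda_0$ of $A$ with real part $\lambda$, and a complex row vector $w\ne0$ with $wA=\lambda_0w$. Choose a real $v$ with $wv\ne0$. The product $\chi_t=\prod_{i<t}(1-\lambda_0/i)$ has no zero factor, and $|\chi_t|$ has exact order $t^{-\lambda}$. By (12),
$$\frac{wu_t}{\chi_t}\ \longrightarrow\ wu_1+\sum_{k\ge1}\frac{wr_k}{k\,\chi_{k+1}}=\tau\,wv+O(\tau^2)\neq0 .$$
Moreover $x_t-u_t=o(t^{-\lambda})$. Since $\lambda_0\ne1/2$, the vector $w$ vanishes on $Z=\ker\partial$, so $|wx_t|\le\kappa|\partial x_t|$. The lower bound follows. □

### A.5 Proof of Theorem 3

**Limit laws for $\ell_t$.** By (14) and (15),
$$\Pi\ell_t=h_t\sum_{k<t}\frac{\Pi R\varepsilon_k}{k\,h_{k+1}}.$$
Its covariance is $(1+o(1))(\log t/t)\,\Gamma$. After multiplication by $\sqrt{t/\log t}$, the summands are independent and uniformly $O(1/\sqrt{\log t})$. Lindeberg's theorem gives $\sqrt{t/\log t}\;\Pi\ell_t\Rightarrow\mathcal N(0,\Gamma)$.

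Next put $\tilde R=(I-\Pi)R$, and let $\tilde A$ be the restriction of $A-\frac12I$ to the range of $I-\Pi$. The covariance $\Sigma_t$ of $\sqrt t\,(I-\Pi)\ell_t$ is bounded by (15). By (5), it satisfies
$$\Sigma_{t+1}=\Sigma_t-\tfrac1t\big(\tilde A\Sigma_t+\Sigma_t\tilde A^\top-\tilde R\Omega\tilde R^\top\big)+O(t^{-2}).$$
All eigenvalues of $\tilde A$ have positive real part. Hence
$$\Sigma_t\to\Sigma=\int_0^\infty e^{-\tau\tilde A}\,\tilde R\Omega\tilde R^\top e^{-\tau\tilde A^\top}\,d\tau .$$
By (15), the independent summands of $\sqrt t\,(I-\Pi)\ell_t$ tend to zero uniformly. So $\sqrt t\,(I-\Pi)\ell_t\Rightarrow\mathcal N(0,\Sigma)$.

Deleting finitely many shocks changes neither limit. Both limits therefore hold conditionally on any event of positive probability determined by finitely many shocks. By approximation, they also hold conditionally on $\mathcal C$.

**Parts (a) and (b).** The remainder in (11) is $o(t^{-1/2})$, and $\partial\xi=0$ and $\partial\Pi=0$. The two limit laws follow. If $\Gamma=0$, then $\Pi\ell_t=0$, and (11) shows that $\sqrt t\,x_t$ is tight.

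Since $\partial\tilde R=\partial R$, the integral for $\Sigma$ shows that a total has positive limiting variance if its row of $\partial R$ is nonzero. For a market, $(NR)_{mm}=(NH^{-1}N^\top)_{mm}>0$. For a firm, use $N^\top\mathbf1=F^\top\mathbf1$ and the fact that $H$ is block diagonal across firms. These give $(FR\mathbf1)_j=(FH^{-1}F^\top)_{jj}>0$.

**Part (c).** Because $\Omega$ is positive definite, $\Gamma=0$ if and only if $\Pi R=0$. By Proposition 3.1, $\ker\Pi=\operatorname{ran}(H^{-1}S)$. Hence
$$\Gamma=0\iff\operatorname{ran}N^\top\subseteq\operatorname{ran}S.\tag{19}$$

The matrices split across components, so assume the trade network is connected. Then $\operatorname{ran}S$ consists of the vectors with entries
$$c_jX^j+2\sigma_{mj}X_m,\qquad\text{where }\sum_mX_m=\sum_jX^j.\tag{20}$$
Since $\ker S=Z$, this space has the same dimension as $Z^\perp=\operatorname{ran}N^\top+\operatorname{ran}F^\top$. Note also that $\sigma_{mj}-\sigma_{mk}$ equals the left side of (8).

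Suppose no cycle satisfies (8). Then every vector (20) has zero alternating sum around every cycle, so $\operatorname{ran}S\subseteq Z^\perp$. Equality holds by dimension, and (19) gives $\Gamma=0$.

Conversely, suppose $\Gamma=0$. Setting all $X_m=0$ in (20) shows that $\operatorname{ran}S$ contains $F^\top v$ whenever $\sum_jv_j/c_j=0$. By (19), it also contains $F^\top\mathbf1=N^\top\mathbf1$. So it contains $\operatorname{ran}F^\top$, hence $Z^\perp$, and therefore equals $Z^\perp$.

Now take any cycle through a market $m$, using the links $(m,j)$ and $(m,k)$. In (20) set $X_m=X^j=1$ and all other entries to zero. The alternating sum of this vector around the cycle is $\pm2(\sigma_{mj}-\sigma_{mk})$, and it must vanish. So no cycle satisfies (8). □

### A.6 Proof of Proposition 5.1

Here $H=\beta I+F^\top F$ and $S=\beta N^\top N+F^\top F$ are symmetric. For $0<\mu<1$, let $W_\mu$ be diagonal, with entry $\mu$ at markets and $\beta\mu/(1-\mu)$ at firms. Then
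$$S-\mu H=\beta\mu\,(\partial^\top W_\mu^{-1}\partial-I).$$
The matrix $\partial^\top W_\mu^{-1}\partial$ has kernel $Z$ and the same nonzero eigenvalues as $W_\mu^{-1}L$. By Sylvester's law of inertia, $H^{-1}S$ has as many eigenvalues in $(0,\mu]$ as $W_\mu^{-1}L$ has in $(0,1]$.

Let $f(\mu)$ be the second-smallest eigenvalue of $W_\mu^{-1}L$:
$$f(\mu)=\min_{\dim\mathcal U=2}\ \max_{0\ne y\in\mathcal U}\frac{y^\top Ly}{y^\top W_\mu y}.$$
Then $\gamma\le\mu$ if and only if $f(\mu)\le1$.

For $\mu$ near one, the quotient is below one on all vectors supported on firms. So $W_\mu^{-1}L$ has at least $J$ eigenvalues below one, exactly one of which is zero. Consequently $H^{-1}S$ has at least $J-1$ eigenvalues in $(0,1)$. In particular $\gamma<1$, and $f(\gamma)=1$ by continuity.

(a) Comparing $W_\gamma$ with multiples of the identity shows that $\mathsf a$ lies between $\gamma$ and $\beta\gamma/(1-\gamma)$. Rearranging gives the claim.

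(b) Adding a link raises $y^\top Ly$, and so cannot lower $f$ or $\gamma$.

For the effect of $\beta$, let $y$ solve $Ly=W_\gamma y$ with $y\ne0$, and let $\mathcal U$ be spanned by $y$ and the constant vector. On $\mathcal U$ the quotient is at most one, with equality only on multiples of $y$. The vector $y$ is nonzero at some firm, since otherwise $\gamma<1$ would equal the degree of a market. Raising $\beta$ therefore makes the quotient strictly less than one on $\mathcal U$. Then $f<1$ at the old value of $\gamma$, and $\gamma$ falls strictly.

(c) Suppose every eigenvector $x$ of $H^{-1}S$ with eigenvalue $\mu\in(0,1)$ has $Nx=0$. Then $\beta\mu x=(1-\mu)F^\top Fx$, so $x=F^\top v$ for some $v$ with $NF^\top v=0$.

These eigenvectors span a space of dimension at least $J-1$. The biadjacency matrix $NF^\top$ therefore has rank one. A zero-one matrix of rank one with no zero row or column has all entries equal to one, so the network is complete. In any other network, some such eigenvector has $Nx\ne0$, and its eigenvalue for $A$ is $(1+\mu)/2<1$. □
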